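\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\X{{\mathbf X}}
\def\U{{\mathbf U}}
\def\x{{\mathbf x}}
\def\bv{{\mathbf v}}
\def\tO{\widetilde O}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{\bf Minimax Rates for Single Index Regression below the Truncation Point with Symmetric Analytic Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the single index model under independent left truncation when the whole regression function may lie below the support of the truncation variable, at a distance $D>0$. The error density is unknown and may depend arbitrarily on the covariates. It is assumed to be symmetric, of bounded variance, and bounded and analytic in a strip of half-width $\rho$. For covariates with a density bounded above and below on a ball, a nondegenerate $C^2$ link, and a truncation law with at least polynomial mass near its left endpoint, the minimax rate for the index is $n^{-\gamma}$ up to logarithms, where
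$$\gamma=\frac2\pi\arctan e^{-\pi D/(2\rho)}<\frac12 .$$
If the error densities also have a nondegenerate peak at zero, we find the rate up to a constant factor and show that it is slower than the rate for left-censored data by exactly the order $(\log n)^2$. If symmetry is weakened to zero conditional mean, no estimator converges uniformly faster than $1/\log\log n$.
\end{abstract}

{\bf Keywords}: Single index model, left-truncated data, minimax lower bound, conditional symmetry, analytic continuation

\section{Introduction}

The single index model describes the mean of a response $Y$ through one linear combination of the covariates $\X\in\R^d$, $d\ge2$:
\begin{equation}\label{model}
Y=g(\theta^T\X)+\epsilon,\qquad \E(\epsilon|\X)=0,\qquad \|\theta\|=1 .
\end{equation}
With complete data, $\theta$ can be estimated at the rate $n^{-1/2}$ although the link $g$ is unknown (Ichimura \cite{I}, H\"ardle et al.\ \cite{HHI}).

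Under random left truncation, a unit is recorded only if $Y\ge T$, where $T$ is independent of $(\X,Y)$ (Lynden-Bell \cite{LB}, Woodroofe \cite{W}, Stute and Wang \cite{SW}). Kong et al.\ \cite{KZD} proposed a weighted least squares estimator for this setting and stated its $\sqrt n$-asymptotic normality. Their Condition (C1) requires $a_G<a_F$, where $a_G$ and $a_F$ are the left support endpoints of $T$ and $Y$. This excludes every error law with full support, including the normal errors of their simulations. They also remarked that truncation appears to be harder than censoring. We ask what rate is possible without (C1), and how much harder truncation then is.

Several methods avoid (C1) by restricting the errors. Lewbel and Linton \cite{LL} and Chen \cite{C} started from errors independent of the covariates, and Chen et al.\ \cite{CLZZ} treated location-scale errors. Khan and Lewbel \cite{KL} allowed general heteroscedasticity, given a special regressor with large support. Wang and Chiang \cite{WC} imposed an index structure on the whole conditional hazard. Daskalakis et al.\ \cite{DSYZ} and Kouridakis et al.\ \cite{KMKC} studied linear models with homoscedastic normal errors. The closest work to ours is that of Powell \cite{P}; see also Newey \cite{N}. Powell let the error law vary with the covariates, subject to symmetry, and obtained the rate $n^{-1/2}$ in the linear model by trimming the upper tail to match the missing lower tail. This requires the regression function to exceed the truncation point with positive probability. We know of no rate results under conditional symmetry when it does not.

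In this paper we treat that case. The regression function is only assumed to reach the level $a_G-D$, with $D>0$, so the centre of symmetry may be hidden for every value of the covariates. Symmetry alone then does not identify $\theta$. We assume in addition that the error densities are bounded and analytic in a strip of half-width $\rho$, a standard type of smoothness class (Golubev and Levit \cite{GL}). Under the regularity conditions of Section \ref{main}, we prove that the minimax exponent is
$$\gamma=\frac2\pi\arctan e^{-\pi D/(2\rho)} .$$
When the error densities have a nondegenerate peak at zero, the minimax rates are
$$(\log n)^2\Big(\frac{(\log n)^{(d+1)/2}}{n}\Big)^{\gamma}\ \text{ under truncation},\qquad
\Big(\frac{(\log n)^{(d+1)/2}}{n}\Big)^{\gamma}\ \text{ under censoring}.$$
The lower bounds hold with a known linear link and a known truncation law. With the zero mean assumption of \cite{KZD} in place of symmetry, we prove a lower bound of order $1/\log\log n$.

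Power laws governed by harmonic measure are classical in analytic continuation; see Trefethen \cite{T}, and Brown and Grabovsky \cite{BG} for a similar exponent for completely monotone functions. Ibragimov \cite{Ib} studied the estimation of analytic densities observed on part of their support. Our scores use the exponential weight of Carleman's continuation formulas (Aizenberg \cite{A}). Our lower bound approximates $|y|$ on two half-lines, a problem of the kind studied by Eremenko and Yuditskii \cite{EY}.

Section \ref{prelim} describes the sampling schemes and the estimators. Section \ref{main} states the results, and Section \ref{examples} gives examples. All proofs are in the Appendix.

\section{Preliminary}\label{prelim}
\subsection{Truncated and censored data}

Write $m(\x)=g(\theta^T\x)$, $G(t)=\P(T\le t)$ and $\alpha=\P(Y\ge T)$. We take $a_G$ as known and equal to $0$. A \emph{truncated sample} consists of $n$ independent copies of $(\U,V,W)$, whose law is that of $(\X,Y,T)$ given $Y\ge T$. A \emph{censored sample} consists of $n$ independent copies of $(\X,T,\max(Y,T))$.

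For a class $\mathcal P$ of laws of $(\X,Y,T)$, let $r_n(\mathcal P)$ be the infimum of the numbers $r$ for which some estimator based on a truncated sample satisfies
$$\sup_{\mathcal P}\P\Big(\min_\pm\|\hat\theta_n\pm\theta\|>r\Big)\le\frac14 .$$
Define $r_n^c(\mathcal P)$ in the same way for a censored sample.

\subsection{Estimators}\label{est}

The estimators use the constants $D,\rho,L,\nu$ of Conditions (A1)--(A4) below. For $b>0$ put
$$\lambda=\frac{\pi}{2\rho},\qquad
\gamma(b)=\frac1\pi\arcsin\frac1{\cosh\lambda b}=\frac2\pi\arctan e^{-\lambda b},$$
and set
$$\gamma=\gamma(D),\qquad h=\frac1{\log n},\qquad n_*=nh^{(d+1)/2},\qquad \kappa_n=n_*^{-\gamma}.$$
The main ingredient is an oscillating kernel of \emph{depth} $b$ and \emph{frequency} $k$,
\begin{equation}\label{K}
K(y)=P(y)\sin(kw(y))I(y>b),\qquad w(y)=\operatorname{arccosh}\frac{\cosh\lambda y}{\cosh\lambda b},
\end{equation}
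where $P$ is a polynomial times $e^{-y^2}$. Lemma \ref{scores} builds three scores $\psi$ from such kernels, called \emph{global}, \emph{local} and \emph{censored}. Each is constant on $(-\infty,b]$, and for the first two the constant is zero. Yet $\E\psi(\epsilon+\delta)$ is nearly zero at $\delta=0$ and increases with $\delta$ near $0$.

Split the sample into five parts of nearly equal size, and let $\av_l$ denote the average over part $l$.

\medskip\noindent{\it Step 1: weights.} For a candidate regression function $\mu$ and a function $\varphi$ that vanishes on $(-\infty,b]$, put
$$\hat G(y)=n^{-1/2}+\av_1 I(W\le y\wedge1,\,V>1),\qquad
\varphi^\mu=\frac{\varphi(V-\mu(\U))I(W\le1)}{\hat G(V)} .$$
For censored data $\varphi$ need only be constant on $(-\infty,b]$. We then write $\U=\X$ and use
$$\hat G(y)=n^{-1/2}+\av_1I(T\le y\wedge1),\qquad
\varphi^\mu=\varphi(b)+\frac{[\varphi(Y-\mu(\X))-\varphi(b)]I(T<Y,\,T\le1)}{\hat G(Y)} .$$

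\noindent{\it Step 2: pilot estimator.} We use a minimum distance rule in the manner of Yatracos \cite{Y}. Let $\mathcal N_b$ be a smallest sup-norm net of radius $n^{-4\gamma(b)/5}$ inside the set of regression functions allowed by (A2). Let $\psi$ be the global score of depth $b$ and frequency $\pi^{-1}\log n$. Given a region $\mathcal R$ and a set $\mathcal N\subset\mathcal N_b$, select
\begin{equation}\label{pilot}
\arg\min_{\mu\in\mathcal N}\max_{\mu'\in\mathcal N}
\big|\av_l\{I(\U\in\mathcal R)\sgn(\mu'(\U)-\mu(\U))\psi^\mu\}\big| .
\end{equation}
First take $l=2$, $b=L$, $\mathcal N=\mathcal N_L$ and the whole covariate space, and call the result $\check m$. Next fix $\eta\in(0,1/2)$ with $\frac45\gamma(D+3\eta)>\frac79\gamma$. Take $l=3$, $b=D+3\eta$,
$$\mathcal R=\{\check m\ge-D-2\eta\},\qquad\mathcal N=\{\mu\in\mathcal N_b:\|\mu-\check m\|_\infty\le\eta\},$$
and call the result $\tilde m(\x)=\tilde g(\tilde\theta^T\x)$.

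\medskip\noindent{\it Step 3: update.} This step partials out the link, as in Robinson \cite{R}. Let $s_0$ be a point as in (A2) for $\tilde g$. Choose an interval $\mathcal I\subset[-1+h,1-h]\cap[s_0-2h,s_0+2h]$ of length $h$. Write $\x=s\tilde\theta+\xi$ with $\xi\perp\tilde\theta$, and put
$$\mathcal C=\{\x:s\in\mathcal I,\ \|\xi\|\le\sqrt h\},\qquad \delta_n=n^{-7\gamma/9}.$$
Cutting $\mathcal I$ into $\lceil1/\delta_n\rceil$ equal intervals cuts $\mathcal C$ into slices $\mathcal C_j$. Let $\psi$ be a score of depth $D+2Lh$ and frequency $\pi^{-1}\log n_*$. Set
$$R=I(\U\in\mathcal C)\psi^{\tilde m},\qquad R'=I(\U\in\mathcal C)(\psi')^{\tilde m}.$$
In the following averages, functions of $\x$ are evaluated at $\U$. Let $\hat\xi_j$ be the projection of $\av_4(I_{\mathcal C_j}\xi R')/\av_4(I_{\mathcal C_j}R')$ on the ball $\|\xi\|\le\sqrt h$, and put $\zeta=\xi-\hat\xi_j$ on $\mathcal C_j$. With the inverse taken on $\tilde\theta^\perp$, define
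\begin{equation}\label{final}
\hat\bv=\big[\av_5(\tilde g'(s)\zeta\zeta^TR')\big]^{-1}\av_5(\zeta R),\qquad
\hat\theta_n=\frac{\tilde\theta+\hat\bv}{\|\tilde\theta+\hat\bv\|}.
\end{equation}
Whenever a quantity above is undefined, it is given an arbitrary admissible value.

\section{Main Results}\label{main}

Fix $D>0$, $\rho>0$, an integer $\nu\ge1$ and a constant $L\ge D+2$. We suppose that $L$ is large enough in terms of $d$, $D$ and $\rho$. Let $S=\{z\in\mathbb C:|\im z|<\rho\}$. Our conditions are the following.
\begin{itemize}
\item[(A1)] $\X$ takes values in the closed unit ball $\mathfrak X$ and has a density $p$ with $1/L\le p\le L$ there.
\item[(A2)] $g\in C^2[-1,1]$ and $|g|,|g'|,|g''|\le L$. At some $s_0\in[-1,1]$ we have $g(s_0)\ge-D$ and $|g'(s_0)|\ge1/L$.
\item[(A3)] Given $\X=\x$, the error has an even density $f_\x$ with variance at most $L$. This density extends to an analytic function on $S$ with $|f_\x|\le L$.
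\item[(A4)] $T\ge0$ is independent of $(\X,Y)$, and $G(t)\ge t^\nu/L$ for $0\le t\le1$.
\item[(A5)] $f_\x''(0)\le-1/L$ for all $\x$.
\end{itemize}
Condition (A2) says that the regression function comes within $D$ of the observable range at a point where it is not flat. Condition (A3) asks only for measurability in $\x$. It forces $a_F=-\infty$, so (C1) of \cite{KZD} fails. Condition (A4) covers both a fixed truncation point and uniform truncation. Condition (A5) is needed only for the exact logarithmic factors.

Let $\mathcal P$ be the class defined by (A1)--(A4), and $\mathcal P_*$ the class defined by (A1)--(A5). Throughout, $c$ and $C$ are positive constants depending only on $d,D,\rho,L,\nu$, and $n$ is large.

\begin{theorem}\label{th1}
For truncated data,
$$c(\log n)^2\kappa_n\le r_n(\mathcal P_*)\le C(\log n)^2\kappa_n
\qquad\text{and}\qquad
c(\log n)^2\kappa_n\le r_n(\mathcal P)\le(\log n)^C\kappa_n .$$
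The upper bounds are attained by \eqref{final} with the local and the global score, respectively. The lower bounds remain valid when the link is known to be $g(s)=s-1-D$ and $G$ is any known law satisfying (A4).
\end{theorem}

The next theorem gives the value of recording the units whose response is hidden.

\begin{theorem}\label{th2}
For censored data,
$$c\kappa_n\le r_n^c(\mathcal P_*)\le C\kappa_n ,$$
and the upper bound is attained by \eqref{final} with the censored score. Hence
$$r_n(\mathcal P_*)/r_n^c(\mathcal P_*)\asymp(\log n)^2.$$
\end{theorem}

Finally, we return to the zero mean assumption in \eqref{model}.

\begin{theorem}\label{th3}
Let $\mathcal P_0$ be defined by (A1)--(A4), except that $f_\x$ is required to have mean zero instead of being even. Then $r_n(\mathcal P_0)$ and $r_n^c(\mathcal P_0)$ are at least $c/\log\log n$.
\end{theorem}

\begin{rem}
The number $2\gamma$ is the harmonic measure at $0$ of the \emph{two} half-lines $\{y\in\R:|y|\ge D\}$ in $S$. The observed half-line alone has the smaller harmonic measure $\frac2\pi\arcsin e^{-\lambda D}$. Thus the mirror image of the observed tail counts in full, although the position of the mirror is the unknown quantity.
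\end{rem}

\begin{rem}
Analyticity cannot be weakened to infinite differentiability. If $f_0$ is a logistic density and $\delta$ is small, the function $f_0(|y|+\delta)$ on $|y|\ge D$ can be completed to a smooth even density. Two nearby regression functions below $-D$ can therefore generate exactly the same data.
\end{rem}

\section{Examples}\label{examples}

Conditions (A3) and (A5) hold, for a suitable $L$, in each of the following cases:
\begin{itemize}
\item normal errors, with any $\rho$;
\item logistic errors of scale $\sigma$, with $\rho<\pi\sigma$;
\item Student errors of scale $\sigma$ and $q>2$ degrees of freedom, with $\rho<\sigma\sqrt q$.
\end{itemize}
Both conditions are preserved under mixing, and the mixing law may depend on $\x$ in any measurable way. Condition (A3) also holds for any symmetric error of bounded variance plus an independent normal measurement error of fixed variance. Table \ref{tab} evaluates the exponent. It is a worst-case exponent over the class, and a narrower family of error laws may permit a faster rate.

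\begin{table}[htbp]
\centering
\caption{The minimax exponent as a function of the relative depth.}\label{tab}
\smallskip
\begin{tabular}{lccccc}
\toprule
$D/\rho$&0.1&0.25&0.5&1&2\\
\midrule
$\gamma$&0.45&0.38&0.27&0.13&0.03\\
\bottomrule
\end{tabular}
\end{table}

\section{Concluding Remarks}

Under (A1)--(A4), the index can be estimated at a polynomial rate even when more than half of every conditional distribution is unobservable. The rate $n^{-1/2}$ is out of reach for every $D>0$. Under (A5), truncation and censoring have the same exponent and differ by a factor of order $(\log n)^2$.

We have not determined the power of the logarithm without (A5), and Theorem \ref{th3} is only a lower bound. Our estimators use the constants of the class and search over a net. Adaptive and computationally convenient versions remain to be found.

\appendix
\section{Appendix: Technical Proofs}

Let $\mathcal F$ be the set of densities allowed by (A3). All bounds are uniform in $f\in\mathcal F$ and $b\in[D,L]$, and the frequency $k$ is a large real number.

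\subsection{Construction of the scores}

With the principal branch of the arccosine, put
$$A(z)=\arccos\frac{\cosh\lambda z}{\cosh\lambda b}.$$
Since $\cosh\lambda(y+iv)=\cosh\lambda y\cos\lambda v+i\sinh\lambda y\sin\lambda v$, the function $A$ is even and analytic on $\{|\im z|<2\rho\}$ minus the slits $\{y\in\R:|y|\ge b\}$. The formula gives the following properties.
\begin{itemize}
\item[(P1)] $0\le\re A\le\pi/2$ on $\bar S$, and $\re A=\pi/2$ on $\partial S$. For $y\ge b$, $A(y\pm i0)=\mp iw(y)$.
\item[(P2)] $\phi:=A(0)=\pi/2-\pi\gamma(b)$. For $|v|\le3\rho/2$, $A(iv)$ is real and increasing in $|v|$, with $A(iv)-\phi\asymp v^2$. For $-b<y<b$, $A(y)>0$ and $\phi-A(y)\asymp y^2$.
\item[(P3)] $A'(z)^2=\lambda^2\sinh^2\lambda z/[\sinh\lambda(b-z)\sinh\lambda(b+z)]$. Hence $|A'|\asymp1$ for $\rho/2\le|\im z|\le3\rho/2$.
\end{itemize}

\begin{lem}\label{kernel}
Fix a functional $\Lambda(F)=\sum_{j\le J}c_jF^{(j)}(0)$ with real coefficients, in which only indices of the parity of $J$ occur. Let $\Omega(z)=(1-z^2/b^2)^{\nu+1}e^{-z^2}$. There is a real polynomial $q$ of degree at most $J$, with bounded coefficients, such that the kernel \eqref{K} with $P=k^{J+1/2}e^{k\phi}q\Omega$ has the following properties.
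\begin{itemize}
\item[(i)] $\int KF=\Lambda(F)+o(1)$ as $k\to\infty$, uniformly over $F=f^{(l)}(\cdot-\delta)$ with $f\in\mathcal F$, $l\le2$, $\delta\in\R$.
\item[(ii)] If $J$ is odd, then $|\int Kf|\le Ck^{J+1/2}e^{-\pi k\gamma(b)}$.
\item[(iii)] If $J=0$ and $F(y)=\int_0^yf$, then $|\int KF|\le Ck^{-1/2}e^{-\pi k\gamma(b)}$.
\end{itemize}
\end{lem}

\begin{proof}
Let $0<\sigma<\rho$, and let $F$ be analytic on $S$ with at most linear growth on $|\im z|\le\sigma$. Apply Cauchy's theorem to $e^{-kA}PF$ on $\{\re z>0,\ 0<\im z<\sigma\}$ and on its reflection in the real axis, and subtract. By (P1),
\begin{equation}\label{contour}
\int KF=\frac12\int_{-\sigma}^\sigma(e^{-kA}PF)(iv)\,dv+\frac{I_+-I_-}{2i},\qquad
I_\pm=\int_0^\infty(e^{-kA}PF)(y\pm i\sigma)\,dy .
\end{equation}

By (P1) and (P3), we can fix $\sigma<\rho$ such that $\re A\ge\phi+\pi\gamma(L)/2$ on the lines $\im z=\pm\sigma$. Take $q(z)=k^{-J/2}q_0(\sqrt kz)$, where $q_0$ has degree at most $J$ and the parity of $J$. The first term on the right of \eqref{contour} equals
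\begin{equation}\label{vertical}
k^{J/2}\int q_0(it)F(it/\sqrt k)\,\omega(t)\,dt,\qquad
\omega(t)=\tfrac12e^{-k[A(it/\sqrt k)-\phi]}\Omega(it/\sqrt k)I(|t|\le\sigma\sqrt k).
\end{equation}
The weight $\omega$ is even, and $cI(|t|\le1)\le\omega(t)\le Ce^{-ct^2}$ by (P2). Choose $q_0$ to solve
$$\int q_0(it)(it)^j\omega(t)\,dt=k^{(j-J)/2}j!\,c_j,\qquad 0\le j\le J .$$
The equations of the other parity hold automatically. Up to signs of rows and columns, the matrix of the remaining equations is a Gram matrix of monomials for $\omega$. Its inverse is bounded, so $q_0$ and $q$ have bounded real coefficients.

For $F$ as in (i), Cauchy's estimates bound $F$ and $F^{(J+1)}$ on $|\im z|\le\sigma$. By Taylor's formula, \eqref{vertical} equals $\Lambda(F)+O(k^{-1/2})$. The terms $I_\pm$ are exponentially small by the choice of $\sigma$. This proves (i).

In (ii), with $F=f$, and in (iii), the product $PF$ is odd. So the first term in \eqref{contour} vanishes for every $\sigma<\rho$. Moreover $|PF|\le Ck^{J+1/2}e^{k\phi}e^{-|\re z|}$ on $S$. Keeping $P$ fixed and letting $\sigma\uparrow\rho$ gives (ii), since $\phi-\pi/2=-\pi\gamma(b)$. In (iii), $(PF)'$ satisfies the same bound as $PF$. By (P3) and Cauchy's estimate, $1/A'$ and its derivative are bounded near $\partial S$. Writing $e^{-kA}=-(e^{-kA})'/(kA')$ and integrating by parts in $I_\pm$ gains a factor $1/k$.
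\end{proof}

For a real number $\tau$, put
\begin{equation}\label{Bbeta}
B=k^\tau e^{k\phi},\qquad \beta=Be^{-\pi k/2}=k^\tau e^{-\pi k\gamma(b)} .
\end{equation}
These are the size and the bias of a score. Write $Q_f(\delta)=\int\psi(y+\delta)f(y)\,dy$ and $\chi(y)=\min\{1,(y-b)_+^\nu\}$.

\begin{lem}\label{scores}
There are scores $\psi\in C^1(\R)$ satisfying
\begin{gather}
|\psi(b)|\le CB,\qquad|\psi-\psi(b)|\le CB\chi,\qquad|\psi'|\le CkB\chi,\label{S1}\\
|Q_f(0)|\le C\beta,\qquad c\le Q_f'(\delta)\le C,\qquad|Q_f''(\delta)|\le C\label{S2}
\end{gather}
in each of the following three cases.
\begin{itemize}
\item Global: $\psi(b)=0$, $\tau$ is a constant, and \eqref{S2} holds for all $f\in\mathcal F$ and $|\delta|\le2L$.
\item Local: $\psi(b)=0$, $\tau=3/2$, and \eqref{S2} holds for $f\in\mathcal F$ with $f''(0)\le-1/L$ and $|\delta|\le c$.
\item Censored: $\tau=-1/2$, and \eqref{S2} holds for the same $f$ and $\delta$ as in the local case.
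\end{itemize}
\end{lem}

\begin{proof}
We have $1/w'(y)=\lambda^{-1}(1-\sinh^2\lambda b/\sinh^2\lambda y)^{1/2}$. This function is bounded and increasing, and $w'(y)\le C(1+(y-b)^{-1/2})$. As $\Omega$ has a zero of order $\nu+1$ at $b$, the function $\psi=K$ is $C^1$ and satisfies \eqref{S1} with $\tau=J+1/2$. For this score $Q_f^{(l)}(\delta)=(-1)^l\int Kf^{(l)}(\cdot-\delta)$. When $J$ is odd, Lemma \ref{kernel} gives all of \eqref{S2} except the lower bound on $Q_f'$.

For the local score take $\Lambda(F)=F'(0)$. Then $Q_f'(\delta)=-f''(\delta)+o(1)$, and the lower bound follows because $f'''$ is bounded.

For the global score, fix an odd compactly supported $\Theta\in C^1$ with $|\Theta'|\le1$ and $\Theta'(y)=1$ for $|y|\le2L+2\sqrt L$. For $F=-f'(\cdot-\delta)$ with $|\delta|\le2L$, Chebyshev's inequality gives
$$\int\Theta F=\int\Theta'(y+\delta)f(y)\,dy\ge\frac12 .$$
These functions $F$ are uniformly bounded on $|\im z|<\rho/2$, and $\tanh\lambda z$ maps that strip conformally onto the unit disc. Hence $F(z)=\sum_ja_j(F)\tanh^j\lambda z$ with $|a_j(F)|\le C$. The series converges geometrically on the support of $\Theta$, and even $j$ do not contribute to $\int\Theta F$. For odd $j$, $a_j(F)$ is a fixed real combination of odd derivatives of $F$ at $0$ of order at most $j$. Truncating at a large fixed odd $J$ yields a functional $\Lambda$ with $\Lambda(F)\ge1/3$. Thus $Q_f'\ge1/4$ for large $k$.

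For the censored score take $\Lambda(F)=F(0)$ and
$$\psi(y)=\int_{-\infty}^yK-\frac12\int K .$$
Write $K=-(\cos kw)'P/(kw')$ and integrate by parts. Since $1/w'$ is bounded and monotone, this gives \eqref{S1} with $\tau=-1/2$. By the symmetry of $f$,
$$Q_f(0)=-\int K(y)\Big(\int_0^yf\Big)dy,$$
which is $O(\beta)$ by Lemma \ref{kernel}(iii). By Lemma \ref{kernel}(i), $Q_f'(\delta)=f(\delta)+o(1)$ and $Q_f''=O(1)$. Finally, $0\le f(y)\le f(0)-y^2/(2L)+Cy^4$ implies $f(0)\ge c$, and $f'$ is bounded.
\end{proof}

\subsection{Least favourable error densities}

Let $f_0(y)=(2\rho)^{-1}\cosh^{-2}(y/\rho)$. This logistic density is analytic for $|\im z|<\pi\rho/2$. The next lemma imitates a shift of $f_0$ on $[b,\infty)$ by an even function. The quantities $B$ and $\beta$ of \eqref{Bbeta} appear again, which is why our bounds match.

\begin{lem}\label{perturb}
Let $\tau\in\{3/2,-1/2\}$ and $|\delta|\le1/k$. There is an even analytic function $\tilde f$ on $S$, real on $\R$ and depending continuously on $(b,\delta)$, such that
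\begin{itemize}
\item[(i)] $|\tilde f/f_0-1|\le C\sqrt k|\delta|$ on $\R$;
\item[(ii)] $|\tilde f-f_0|\le C|\delta|/\beta$ on $S$;
\item[(iii)] $|\tilde f(y)/f_0(y+\delta)-1|\le C|\delta|/B$ for $y\ge b$.
\end{itemize}
If $\tau=-1/2$, then in addition $\int\tilde f=1$.
\end{lem}

\begin{proof}
Put $\Xi=\cosh(kA)$. Its boundary values on the two sides of each slit agree, so $\Xi$ is even and analytic on $|\im z|<2\rho$. By (P1)--(P3), $|\Xi|\le1$ on the slits, $|\Xi|\le\Xi(0)\le e^{k\phi}$ on $\R$, and $|\Xi|\le Ce^{\pi k/2}$ for $|\im z|\le\rho+2/k$.

First let $\tau=3/2$. With $a=3\rho/2$, define on $S$ the even analytic function
$$u(z)=\frac2\pi\Big[a+\int_a^\infty\frac{z^2\,dv}{z^2+v^2}+\int_0^av^2\Gamma_v(z)\,dv\Big],\qquad
\Gamma_v(z)=\frac{\Xi(z)/\Xi(iv)-1}{z^2+v^2}.$$
The singularities of $\Gamma_v$ at $\pm iv$ are removable. For $y>0$ we have $\frac2\pi\int_0^\infty y^2(y^2+v^2)^{-1}dv=y$, and therefore
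$$u(y)-y=\frac2\pi\,\Xi(y)\int_0^a\frac{v^2\,dv}{(y^2+v^2)\Xi(iv)} .$$
By (P2), $\Xi(iv)\ge\Xi(0)$ and $\int_0^av^2\,dv/\Xi(iv)\le Ck^{-3/2}e^{-k\phi}=C/B$. Hence
\begin{equation}\label{ureal}
|u(y)-y|\le C\quad(y>0),\qquad |u(y)-y|\le C/B\quad(y\ge b).
\end{equation}

We next bound $u$ on $S$. For $v\le\rho/2$, the bound $|\Gamma_v|\le Ce^{\pi k/2}/\Xi(iv)$ is immediate on $\bar S\cap\{|z|\ge\rho\}$. It extends to $|z|\le\rho$ by the maximum principle. These $v$ contribute at most $Ce^{\pi k/2}/B=C/\beta$ to $u$. For $\rho/2<v\le a$, use the maximum principle on the discs of radius $1/k$ about $\pm iv$ if they meet $S$, and the direct bound elsewhere. This gives $|\Gamma_v|\le Cke^{k[\pi/2-A(i\rho/2)]}=o(1/\beta)$ on $S$. For $v\ge a$ we have $|z^2+v^2|\ge(v-\rho)^2$. Altogether,
\begin{equation}\label{ustrip}
|u(z)|\le C(|z|^2+1/\beta),\qquad z\in S .
\end{equation}

Now set
$$\tilde f(z)=\frac{f_0(z+\delta)+f_0(z-\delta)}2+u(z)H(z),\qquad
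H(z)=\frac{f_0(z+\delta)-f_0(z-\delta)}{2z}.$$
The function $H$ is even and analytic, with $|H(z)|\le C|\delta|f_0(\re z)$ on $S$. For $y>0$,
$$\tilde f(y)=f_0(y+\delta)+(u(y)-y)H(y).$$
Since $f_0'/f_0$ is bounded on $\R$, \eqref{ureal} gives (iii), and also (i) with the stronger bound $C|\delta|$. Property (ii) follows from \eqref{ustrip}.

For $\tau=-1/2$, subtract $a_0\Xi f_0$ from this function, choosing $a_0$ to make the integral equal to one. By (P2), $\int\Xi f_0\ge ck^{-1/2}e^{k\phi}=cB$. Thus $|a_0|\le C|\delta|/B$, and the three bounds on $\Xi$ show that (i)--(iii) hold with the new value of $\tau$.
\end{proof}

\subsection{Error of the estimators}

\begin{prop}\label{upper}
With probability at least $3/4$, uniformly over the class, the estimator \eqref{final} satisfies
$$\min_\pm\|\hat\theta_n\pm\theta\|\le C(\log n)^{\tau+1/2}\kappa_n,$$
where $\tau$ belongs to the score used in Step 3. This holds for the global score on $\mathcal P$, for the local score on $\mathcal P_*$, and for the censored score on $\mathcal P_*$ with censored data.
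\end{prop}

\begin{proof}
We write $\tO$ for a bound up to a power of $\log n$. In each step we condition on the parts of the sample already used.

\medskip\noindent{\it Weights.} By Montel's theorem and the variance bound, $\mathcal F$ is compact for locally uniform convergence. No member of $\mathcal F$ vanishes on an interval, so $\inf_{\mathcal F}\int_{L+1}^{L+2}f>0$. Hence $\P(Y>1)\ge c$ and $\alpha\ge c$, and $\U$ has a bounded density.

For truncated data put $G_1(y)=\alpha^{-1}\P(Y>1)G(y\wedge1)$ and $c_0=1/\P(Y>1)$. For censored data put $G_1(y)=G(y\wedge1)$ and $c_0=1$. By the Dvoretzky--Kiefer--Wolfowitz inequality, $\|\hat G-G_1\|_\infty\le Cn^{-1/2}$ with probability at least $0.99$. We work on this event. As $\hat G\ge n^{-1/2}$, we have
$$G_1\le C\hat G,\qquad G_1|G_1/\hat G-1|\le Cn^{-1/2}.$$
Suppose that $|\varphi(b)|\le M$ and $|\varphi-\varphi(b)|\le M\chi$, with $\varphi(b)=0$ for truncated data. Where $\mu\ge-b$, Condition (A4) gives $|\varphi(y-\mu)-\varphi(b)|\le CMG_1(y)$. Let $a(\x)$ be a bounded function vanishing where $\mu<-b$. Integrating out $T$, we obtain
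\begin{equation}\label{weights}
\begin{gathered}
|a(\U)\varphi^\mu|\le CM|a(\U)|,\\
\E[a(\U)\varphi^\mu]=c_0\E[a(\X)\varphi(Y-\mu(\X))]+O\Big(Mn^{-1/2}\int|a|\Big).
\end{gathered}
\end{equation}

\noindent{\it Pilot estimator.} Consider \eqref{pilot}. Suppose that all members of $\mathcal N$ are at least $-b$ on $\mathcal R$, and that some $\mu_*\in\mathcal N$ has $\|\mu_*-m\|_\infty\le n^{-4\gamma(b)/5}$. Here $\beta=\tO(n^{-\gamma(b)})$ and $B=\beta\sqrt n$. By \eqref{S2} and \eqref{weights}, the average in \eqref{pilot} has mean
$$\int_{\mathcal R}\sgn(\mu'-\mu)(m-\mu)\,\omega_\mu\,d\x+O(\beta),\qquad\text{with } c\le\omega_\mu(\x)\le C .$$
A ball of $C^2[-1,1]$ has sup-norm entropy $O(\delta^{-1/2})$ at radius $\delta$ (van der Vaart and Wellner \cite[Theorem 2.7.1]{VW}). Hence $\log|\mathcal N_b|\le Cn^{2\gamma(b)/5}$. By Hoeffding's inequality, with probability tending to one all the averages are within $\tO(n^{-4\gamma(b)/5})$ of their means. The criterion at $\mu_*$ is then of this order, and so is its minimum. Taking $\mu'=\mu_*$ shows that the minimizer is within $\tO(n^{-4\gamma(b)/5})$ of $m$ in $L^1(\mathcal R)$.

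As the functions are uniformly Lipschitz, the first application gives $\|\check m-m\|_\infty\to0$. The hypotheses of the second application then hold. By the choice of $\eta$, with probability tending to one,
$$\|\tilde m-m\|_{L^1(\mathcal R)}\le\delta_n .$$

\noindent{\it Linearization.} We have $\mathcal C\subset\mathfrak X$ and $|\mathcal C|\asymp h^{(d+1)/2}$. On $\mathcal C$ we have $\tilde m\ge-D-2Lh$ and $|\tilde g'|\ge1/(2L)$. In particular $\mathcal C\subset\mathcal R$.

The gradient of $m-\tilde m$ varies by $O(\sqrt h)$ on $\mathcal C$, and $\mathcal C$ contains a ball of radius $h/2$. Since $\delta_n=o(h^{d+1})$, this gradient tends to zero uniformly on $\mathcal C$. So we can write
$$\pm\theta=\frac{\tilde\theta+\bv}{\|\tilde\theta+\bv\|},\qquad m(\x)=\bar g(s+\bv^T\xi),$$
with $\bv\perp\tilde\theta$, $\|\bv\|\le1$ and $|\bar g'|\ge c$ on $\mathcal C$. Replacing $\xi$ by $-\xi$ leaves $\tilde m$ unchanged and changes $m$ by at least $c|\bv^T\xi|$. Hence $\|\bv\|=\tO(\delta_n)$.

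It follows that $e=\bar g-\tilde g$ satisfies $\|e\|_{L^1(\mathcal I)}=\tO(\delta_n)$. Also $|e''|\le2L$. On a subinterval of length $l$, Taylor's formula gives $|e|+l|e'|\le C(\|e\|_{L^1(\mathcal I)}/l+l^2)$. With $l=\delta_n^{1/3}$ we get $e=\tO(\delta_n^{2/3})$ and $e'=\tO(\delta_n^{1/3})$. Thus $m-\tilde m=e(s)+\tilde g'(s)\bv^T\xi+\tO(\delta_n^{4/3})$. The slices have width at most $\delta_n$, so on $\mathcal C_j$,
\begin{equation}\label{lin}
m-\tilde m=e_j+\tilde g'(s)\zeta^T\bv+\tO(\delta_n^{4/3}),
\end{equation}
with constants $e_j=\tO(\delta_n^{2/3})$. Note that $\delta_n^{4/3}=n^{-28\gamma/27}$ is smaller than $\kappa_n$ by a power of $n$.

\medskip\noindent{\it Update.} In Step 3, $\gamma(b)=\gamma+O(h)$. Therefore $\beta\asymp(\log n)^\tau\kappa_n$ and $B=\beta\sqrt{n_*}$. Let $\Pi$ be the measure on $\mathcal C$ with density $c_0p(\x)Q'_{f_\x}(m(\x)-\tilde m(\x))$. This density lies between $c$ and $C$. By \eqref{S2}, $Q_f(\delta)=\delta Q_f'(\delta)+O(\beta+\delta^2)$, and $(m-\tilde m)^2=o(\beta)$ on $\mathcal C$. So \eqref{S1} and \eqref{weights} give $|R|\le CB$, $|R'|\le CkB$ and
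\begin{equation}\label{means}
\E[aR']=\int a\,d\Pi+\tO\Big(\kappa_n\int_{\mathcal C}|a|\Big),\qquad
\E[aR]=\int a(m-\tilde m)\,d\Pi+O\Big(\beta\int_{\mathcal C}|a|\Big).
\end{equation}

Let $\bar\xi_j$ be the $\Pi$-mean of $\xi$ on $\mathcal C_j$. The two averages defining $\hat\xi_j$ estimate $\int_{\mathcal C_j}\xi\,d\Pi$ and $\Pi(\mathcal C_j)$ with root mean square error $\tO(\kappa_n|\mathcal C_j|^{1/2})$. Because of the projection, $\|\hat\xi_j-\bar\xi_j\|$ is at most $C/\Pi(\mathcal C_j)$ times the sum of the two absolute errors. Hence $\E\|\hat\xi_j-\bar\xi_j\|=\tO(\kappa_n\delta_n^{-1/2})$, and
\begin{equation}\label{centre}
\sum_je_j\int_{\mathcal C_j}\zeta\,d\Pi=\tO_\P(\kappa_n\delta_n^{1/6}).
\end{equation}

Put $\Sigma=\int\tilde g'(s)\zeta\zeta^Td\Pi$. The sign of $\tilde g'$ is constant on $\mathcal I$. Moreover, subtracting a constant from $\xi$ cannot decrease its Lebesgue second moment matrix on a centred ball. Thus $\|\Sigma^{-1}\|\le C/(h|\mathcal C|)$ on $\tilde\theta^\perp$.

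Since $\|\zeta\|\le2\sqrt h$, the standard deviation of $\av_5(\zeta R)$ is at most $CB(h|\mathcal C|/n)^{1/2}\le C\sqrt h\,\beta|\mathcal C|$. Combining \eqref{lin}--\eqref{centre}, we get
$$\av_5(\zeta R)=\Sigma\bv+O_\P(\sqrt h\,\beta|\mathcal C|),\qquad
\av_5(\tilde g'(s)\zeta\zeta^TR')=\Sigma+\tO_\P(\kappa_n).$$
As $\|\bv\|=\tO(\delta_n)$, it follows that $\hat\bv-\bv=O_\P(\beta/\sqrt h)$. Normalization is $1$-Lipschitz on vectors of norm at least one, which completes the proof.
\end{proof}

\subsection{Proofs of Theorems \ref{th1}--\ref{th3}}

In all the lower bounds $g(s)=s-1-D$, and $G$ is any fixed law satisfying (A4). We take unit vectors $\theta_0,\theta_1$ at a small distance $\Delta$ and put $m_j(\x)=g(\theta_j^T\x)$. If the two laws of the sample are at total variation distance less than $1/2$, no estimator can be within $\Delta/3$ of the truth with probability $3/4$ under both. The minimax rate is then at least $\Delta/3$.

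\begin{proof}[Proof of Theorems \ref{th1} and \ref{th2}]
The upper bounds follow from Proposition \ref{upper} and the values of $\tau$ in Lemma \ref{scores}.

For the lower bounds, take $\tau=3/2$ for truncated data and $\tau=-1/2$ for censored data. Let
$$k=\pi^{-1}\log n_*,\qquad\Delta=c_1k^{\tau+1/2}\kappa_n,$$
where $c_1$ is a small constant. Under the first law, $\X$ is uniform on $\mathfrak X$, the regression function is $m_0$, and the error has density $f_0$.

For $\x\in\mathfrak X$ put
$$t=1-\theta_1^T\x\in[0,2],\qquad b=-m_1(\x)=D+t,\qquad\delta=m_1(\x)-m_0(\x).$$
Let $\tilde f_\x$ be given by Lemma \ref{perturb} for these $b$ and $\delta$. Under the second law, $(\X,Y)$ has density proportional to $\tilde f_\x(y-m_1(\x))$ on $\mathfrak X\times\R$.

Since $\|\x-\theta_1\|^2\le2t$, we have $|\delta|\le\Delta\sqrt{2t}+\Delta^2/2$. Also $\gamma(D+t)\le\gamma-ct$. Therefore
\begin{equation}\label{ratio}
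|\delta|/\beta\le Cc_1(1+\sqrt{kt})e^{-ckt}\le Cc_1e^{-ckt/2}.
\end{equation}
By Lemma \ref{perturb}(i), $\tilde f_\x=(1+o(1))f_0$ uniformly on $\R$. So $\tilde f_\x$ is positive, and (A1) and the variance bound hold. By Lemma \ref{perturb}(ii) and \eqref{ratio}, $|\tilde f_\x-f_0|\le Cc_1$ on $S$. For small $c_1$ this gives (A3), and Cauchy's estimate gives (A5). As $\tilde f_\x$ is even, the regression function is $m_1$. Both laws thus belong to $\mathcal P_*$.

For $y\ge0$, Lemma \ref{perturb}(iii) and $B=\beta\sqrt{n_*}$ give
$$\frac{\tilde f_\x(y-m_1(\x))}{f_0(y-m_0(\x))}=1+Z(\x,y),\qquad
|Z(\x,y)|\le\bar Z(\x):=Cc_1n_*^{-1/2}e^{-ckt/2}.$$
Under the first law, $t$ has density at most $Ct^{(d-1)/2}$. Hence
$$\E\bar Z(\X)^2\le Cc_1^2n_*^{-1}k^{-(d+1)/2}\le Cc_1^2/n .$$

A truncated observation has $V\ge0$, and its likelihood ratio is $1+Z(\U,V)$ divided by the mean of this quantity. Since $\alpha\ge c$, the $\chi^2$ divergence for one observation is at most $Cc_1^2/n$.

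In the censored case $\int\tilde f_\x=1$, so $\X$ is uniform under both laws. The conditional probability of $Y\le0$ is at least $1/2$ under the first law, and it changes by at most $\bar Z(\x)$. The same $\chi^2$ bound therefore holds for $(\X,\max(Y,0))$. It passes to a censored observation, because $T\ge0$ is independent of $(\X,Y)$.

In both cases the total variation distance for $n$ observations is at most $\frac12(e^{Cc_1^2}-1)^{1/2}$. This is less than $1/2$ for small $c_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Let $\ell=4\rho\log\log n$ and $\Delta=1/(2\ell)$. Let $\X$ be uniform on $\mathfrak X$, and let $\epsilon_0$ have density $f_0$. Let $\epsilon_1$ be the centred version of a variable with density $\rho^{-1}\exp(y/\rho-e^{y/\rho})$. This density is entire, and it is bounded on $S$ because $\cos1>0$. Take these variables independent. Under law $j\in\{0,1\}$, use an independent coin to set
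$$Y=\begin{cases}
(m_0(\X)+\ell^{-1})/(1-\ell^{-2})+\epsilon_0&\text{with probability }1-\ell^{-2},\\
-\ell+\ell^2(m_j(\X)-m_0(\X))+\epsilon_1&\text{with probability }\ell^{-2}.
\end{cases}$$
Then $\E(Y|\X)=m_j(\X)$. The second component is centred in $[-3\ell/2,-\ell/2]$, so the conditional variance is bounded by a constant depending only on $D$ and $\rho$. Both laws thus belong to $\mathcal P_0$.

They differ only in the second component. That component is nonnegative with probability at most $\exp(-ce^{\ell/(2\rho)})=\exp(-c\log^2n)$, and $\alpha\ge c$ under both laws. For either sampling scheme, the total variation distance between the two laws of the sample therefore tends to zero.
\end{proof}

\end{document}
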